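\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{A communication barrier for Extreme-PLS with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\emph{Extreme Partial Least Squares} (EPLS) estimates the direction of a single-index inverse regression model from the large values of a heavy-tailed response. Girard and Pakzad (2025) stated a rate of convergence for $\alpha$-mixing data whose covariates are masked, independently given the response, with a probability tending to one in the tail. Their estimator is computed one covariate at a time. We prove that no estimator of this form has a better worst-case exponent, and we determine how much information must pass between the covariates to do better. The dimension is fixed, and the tail, the link and the observation probability are comparable to known powers. If the stations recording the covariates share the response and exchange $B$ bits, the minimax rate is $n^{-a}\wedge(B^{-b}\vee n^{-c})$, with explicit $a,b,c>0$, for every $B$ from zero to infinity. Thus no gain in rate is possible until $B$ reaches a power of $n$. The lower bound embeds set disjointness in the masks of a stationary mixing sequence. Up to an arbitrarily slowly vanishing factor, it also holds along a subsequence for one fixed distribution. For independent data and H\"older links of any order, we find the optimal exponent with $n^{o(1)}$ bits.
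\end{abstract}

\maketitle

\section{Introduction}

Environmental covariates are often recorded by separate instruments, and instruments fail most often during severe events. Far enough in the tail, a given station is rarely working, and two given stations are working together more rarely still. A statistician may summarize the record of each station on its own, or may search for the few events that several stations have seen. This paper compares the two strategies and all those in between.

We do so in the context of dimension reduction for extremes, where one seeks a projection of a covariate $X$ that explains the tail of a response $Y$ \citep{Gardes,Aghbalou}. Extreme-PLS (EPLS) was introduced for this purpose by \citet{BEG}, under the inverse model $X=g(Y)\beta+\varepsilon$. Bayesian and functional versions are due to \citet{AGL} and \citet{GP24}. \citet{GP25} extended the method to $\alpha$-mixing data in which each covariate is observed with a probability that decreases like a power of $Y$. These works give upper bounds on the error, and they leave open how far the bounds can be improved.

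The estimator of \citet{GP25} has a special structure: before normalization, its $j$th coordinate uses only the responses and the record of station $j$. We show that its stated exponent is the best one for all estimators with this structure. More generally, we let the stations exchange $B$ bits, interactively and with unlimited computation, and we obtain the minimax rate up to constants for every $B$. The rate stays unchanged until $B$ is an explicit power of $n$. Beyond this point it improves if and only if the missingness is below an explicit level. Throughout, the dimension is fixed, the regularly varying functions of the model are comparable to powers, and the estimators may depend on the exponents.

The reason for the barrier is as follows. When two stations see the same event, the unknown factor $g(Y)$ cancels from the ratio of their measurements. When they see different events, it can only be averaged out. But finding a common event is a set intersection problem. We prove that, with too few bits, the stations cannot distinguish their data from data that contain no common extreme event, even when such events are numerous.

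Estimation from features held by different parties has been studied under communication constraints for correlations \citep{HLPS}, densities \citep{Liu} and sparse covariances \citep{TanHan}. The closest of these works is \citet{Liu}, where the parties must also locate jointly rare observations. In those problems the target describes the joint law, and it cannot be estimated without communication. Here $\beta$ is determined by the laws of the separate records, and the question is whether communication improves on a rate that is available without it. \citet{LWX} give procedures for linear regression with distributed, block-missing features. \citet{Gjolbye} study the effect of masking on high-dimensional PLS outside the extreme-value setting, and \citet{CLZ} treat extremes when the observations, rather than the features, are distributed. Pairs of jointly observed entries are a standard tool in PCA with missing data \citep{ZWS}.

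Several ingredients of the proofs are borrowed. We use the disjointness bound of \citet{Razborov} and the protocol of \citet{HW}. For other uses of disjointness in learning and statistics, see \citet{RWYZ} and \citet{HLSZ}. Randomizing a rough nuisance function is classical \citep{RR}, as are Markov chains with long holding times \citep{DMR} and the passage from minimax to individual lower bounds \citep{AL}. The new step is to embed disjointness in a process that satisfies both the masking and the mixing assumptions, without loss in the rate.

Section~\ref{sec-est} defines the classes of estimators and Section~\ref{sec-frame} the class of distributions. The main results are in Section~\ref{sec-rates}, and smooth links are considered in Section~\ref{sec-smooth}. The Appendix contains the proofs.

\section{EPLS and coordinatewise estimators}\label{sec-est}

One observes $(Y_i,\Lambda_i,\Lambda_i\odot X_i)_{1\le i\le n}$, where $Y_i\in\R$, $X_i\in\R^p$, $\Lambda_i\in\{0,1\}^p$ is a mask and $\odot$ is the componentwise product. Write $\hat m_Z(y)=n^{-1}\sum_i Z_i\one_{\{Y_i\ge y\}}$. The estimator of \citet{GP25} is $\hat v/\|\hat v\|$, with
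\begin{equation}\label{epls}
\hat v^{(j)}=\frac{\hat m_1(y_n)\,\hat m_{Y\Lambda^{(j)}X^{(j)}}(y_n)-\hat m_Y(y_n)\,\hat m_{\Lambda^{(j)}X^{(j)}}(y_n)}{\hat m_{\Lambda^{(j)}}(y_n)} .
\end{equation}
This number depends only on the \emph{record of station $j$},
\[
\cD_j:=\big(Y_i,\Lambda_i^{(j)},\Lambda_i^{(j)}X_i^{(j)}\big)_{1\le i\le n}.
\]

\begin{Def}\label{def}
Let $B\ge0$ be an integer. The class $\cE_n(B)$ consists of the estimators obtained as follows. The stations share a random element independent of the data, and they write at most $B$ bits in total on a common board. The board, the responses and the shared element determine who writes next and when to stop. Each bit is a function of the writer's record, the board and the shared element. At the end, station $j$ computes a real number $\hat v^{(j)}$ from $\cD_j$, the board and the shared element. The estimator is $\hat\beta=\hat v/\|\hat v\|$. We denote by $\cE_n(\infty)$ the class of all estimators, possibly randomized.
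\end{Def}

All functions are assumed measurable, and undefined ratios are set to zero. The members of $\cE_n(0)$ are called \emph{coordinatewise}. They include \eqref{epls} with any threshold that is deterministic or computed from the responses. They also include its variants with other weights, inverse probability weighting, robust means, or imputation of $X^{(j)}$ by regression on $Y$. An arbitrary function of $k$ summaries per station, each coded on $O(\log n)$ bits, corresponds to $B=O(k\log n)$. The threshold rule in Section~5.2 of \citet{GP25} uses all the covariates, so it is not coordinatewise.

\section{Statistical framework}\label{sec-frame}

We use the assumptions of \citet{GP25} in a uniform form. Fix $p\ge2$, $\gamma\in(0,1)$, $\kappa>0$, $\tau<0$, $q>1$ and $\delta\ge0$, with $q\kappa\gamma>1$. This last inequality follows from the conditions of their Theorem~1, and no other relation between the exponents is needed here. The constant $M$ is fixed and large enough in terms of the exponents. As usual, $RV_a$ denotes the functions that are regularly varying with index $a$.

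\medskip
\paragraph{\bf Model and tail conditions.}
\begin{description}
\item[$\mathrm{(M_1)}$] $X=g(Y)\beta+\varepsilon$, where $g$ is unknown and $\|\beta\|=1$.
\item[$\mathrm{(A_1)}$] $Y$ has a density $f\in RV_{-1/\gamma-1}$, and $M^{-1}\le y^{1+1/\gamma}f(y)\le M$ for $y\ge1$.
\item[$\mathrm{(A_2)}$] $g\in RV_\kappa$, and $M^{-1}\le y^{-\kappa}g(y)\le M$ for $y\ge1$.
\item[$\mathrm{(A_3)}$] $\E\|\varepsilon\|^q\le M$.
\end{description}
The noise need not be centered or independent of $Y$.

\medskip
\paragraph{\bf Missing data framework.}
\begin{description}
\item[$\mathrm{(A_4)}$] Given $(X,Y)$, the $\Lambda^{(j)}$ are independent Bernoulli variables with parameters $c_j\lambda(Y)$, where $\lambda\in RV_\tau$ and $M^{-1}\le c_jy^{-\tau}\lambda(y)\le M$ for $y\ge1$.
\end{description}
Conditioning on $X$ as well as $Y$ makes the missing-at-random requirement explicit.

\medskip
\paragraph{\bf Serial dependence.}
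\begin{description}
\item[$\mathrm{(M_2)}$] The sequence $(X_i,Y_i,\Lambda_i,\varepsilon_i)_{i\ge1}$ is strictly stationary. If $\delta>0$, its strong mixing coefficients satisfy $\sum_{t\ge1}\alpha(t)^{\delta/(2+\delta)}\le M$. If $\delta=0$, it is i.i.d.
\end{description}
The small and large blocks required by \citet{GP25} then exist automatically: since $t\alpha(t)\to0$, lengths of order $n^{1/2}$ and $n^{3/4}$ will do.

Let $\cP$ be the class of laws satisfying these six assumptions, and put
\[
\nu:=\kappa-\frac1{q\gamma}>0,\qquad \theta:=1+\frac{\delta}{2+\delta},\qquad
d_1:=\theta\Big(\frac1\gamma+|\tau|\Big),\qquad d_2:=\theta\Big(\frac1\gamma+2|\tau|\Big).
\]

\section{Optimal rates of convergence}\label{sec-rates}

On $\cP$, the normalization in Theorem~1 of \citet{GP25} has order
\[
\min\big\{n^{1/2}y_n^{-\theta'(1/\gamma+|\tau|)/2},\ y_n^\nu\big\},\qquad \theta'>\theta .
\]
With the best threshold, its exponent in $n$ increases to $\nu/(2\nu+d_1)$ as $\theta'\downarrow\theta$. This is the exponent at $B=0$ of
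\begin{equation}\label{rate}
r_n(B):=n^{-\nu/(2\nu+d_1)}\wedge\Big(B^{-\nu/|\tau|}\vee n^{-\nu/d_2}\Big),
\end{equation}
where $0^{-a}=\infty$ and $\infty^{-a}=0$ for $a>0$. Our main result is that \eqref{rate} is the minimax rate for every budget.

\begin{Theo}\label{th-main}
For every $\eta\in(0,1/2)$ there are positive constants $c$, $C$ and $n_0$, depending only on $\eta$ and the parameters of $\cP$, such that, for all $n\ge n_0$ and all $B\in\{0,1,\dots,\infty\}$,
\begin{align*}
\textup{(i)}\quad&\inf_{\hat\beta\in\cE_n(B)}\ \sup_{\p\in\cP}\ \p\big(\|\hat\beta-\beta\|>C\,r_n(B)\big)\le\eta,\\
\textup{(ii)}\quad&\inf_{\hat\beta\in\cE_n(B)}\ \sup_{\p\in\cP}\ \p\big(\|\hat\beta-\beta\|>c\,r_n(B)\big)\ge\tfrac12-\eta .
\end{align*}
\end{Theo}

If $\theta|\tau|\ge2\nu$, then $r_n(B)=r_n(0)$ for all $B$, so a coordinatewise estimator is rate-optimal among all estimators. If $\theta|\tau|<2\nu$, there are three regimes:
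\[
r_n(B)=\begin{cases}
n^{-\nu/(2\nu+d_1)}&\text{if } B\le n^{|\tau|/(2\nu+d_1)},\\
B^{-\nu/|\tau|}&\text{if } n^{|\tau|/(2\nu+d_1)}\le B\le n^{|\tau|/d_2},\\
n^{-\nu/d_2}&\text{if } B\ge n^{|\tau|/d_2}.
\end{cases}
\]
For example, take independent data and $(\gamma,\kappa,\tau,q)=(0.1,5,-4,10)$. The optimal error has order $n^{-2/11}$ up to $B=n^{2/11}$. It then has order $1/B$ up to $B=n^{2/9}$, after which more bits do not help.

Each term of \eqref{rate} has an interpretation. At level $y$, the noise has relative size $y^{-\nu}$. One station has an effective sample size $ny^{-d_1}$, so averaging out the link costs $(ny^{-d_1})^{-1/2}$. Balancing these two errors gives $r_n(0)$. An event seen by two stations removes the second error. Such an event is guaranteed to be likely when $ny^{-d_2}$ is large, and finding one costs about $1/\lambda(y)\asymp y^{|\tau|}$ bits. Part~(ii) shows that no mixture of these two methods, and no other method, has a better rate.

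The theorem of \citet{GP25} concerns a fixed law, whereas the worst law in Theorem~\ref{th-main} may change with $n$. The next result shows that fixing the law does not permit a faster rate.

\begin{Theo}\label{th-fixed}
Let $B_n\in\{0,1,\dots,\infty\}$, let $\hat\beta_n\in\cE_n(B_n)$ and let $\sigma_n\to0$. There is one law $\p\in\cP$ such that
\[
\limsup_{n\to\infty}\ \p\big(\|\hat\beta_n-\beta\|>\sigma_n\,r_n(B_n)\big)\ge\tfrac12 .
\]
Under this law, $Y$ is Pareto, $c_j\lambda(y)=y^\tau$, and $y^{-\kappa}g(y)$ converges as $y\to\infty$.
\end{Theo}

In particular, if $R>\nu/(2\nu+d_1)$, no coordinatewise estimator has $\|\hat\beta_n-\beta\|=O_\p(n^{-R})$ for every law in $\cP$.

\begin{rmk}
The constant $\psi_1$ in the proof of Theorem~1 of \citet{GP25} simplifies to
\[
\frac{\gamma^2(1-\gamma\tau)(\kappa+\tau)}{(1-\gamma)\{1-\gamma(\kappa+\tau)\}\{1-\gamma(\kappa+\tau+1)\}} .
\]
That proof treats $\psi_1$ as positive, which requires $\kappa+\tau>0$. We do not rely on that theorem. The rate $r_n(0)$ is attained below by a plain average, whatever the sign of $\kappa+\tau$.
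\end{rmk}

\section{Smooth link functions}\label{sec-smooth}

The links used to prove Theorem~\ref{th-main}(ii) oscillate rapidly, as regular variation allows. The barrier also occurs for smooth links. Let $\delta=0$ and $s>0$. Denote by $\cP_s$ the subclass of $\cP$ in which $t\mapsto e^{-\kappa t}g(e^t)$ has $C^s$ norm at most $M$ on $[0,\infty)$. This norm controls the derivatives up to order $\lceil s\rceil-1$, and the H\"older constant of order $s-\lceil s\rceil+1$ of the last one. Here $M$ is also large enough in terms of $s$. Put
\[
R_s:=\frac{\nu}{d_1+2\nu/(2s+1)} .
\]

\begin{Theo}\label{th-smooth}
Assume that the data are i.i.d.\ and let $s>0$.
\begin{itemize}
\item[(i)] There are coordinatewise estimators with $\|\hat\beta_n-\beta\|=O_\p\{(n/\log n)^{-R_s}\}$, uniformly over $\cP_s$.
\item[(ii)] Suppose that $\log(B_n+1)=o(\log n)$. For every $\eta\in(0,1/2)$ there is $c>0$ such that, for large $n$,
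\[
\inf_{\hat\beta\in\cE_n(B_n)}\ \sup_{\p\in\cP_s}\ \p\big(\|\hat\beta-\beta\|>c\,\{n(B_n+1)\}^{-R_s}\big)\ge\tfrac12-\eta .
\]
\end{itemize}
\end{Theo}

Thus $R_s$ is the optimal exponent with $n^{o(1)}$ bits. Theorem~\ref{th-main}(i) gives the exponent $\nu/(d_1+|\tau|)$ with polynomially many bits, and this is strictly larger when $(2s+1)|\tau|<2\nu$. On $\cP_s$ we do not determine the logarithmic factor or the full dependence on $B$.

\section{Appendix: Proofs}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters of the class, and $O_\p$ statements are uniform over the class. Section~\ref{sub-prelim} gives four lemmas, Section~\ref{sub-hard} constructs the difficult distributions, and Section~\ref{sub-main} proves the theorems.

\subsection{Preliminary results}\label{sub-prelim}

For $l\ge1$ and $t\in\{0,1\}$, let $U_t$ be the uniform law on the pairs $(S,T)$ of $l$-element subsets of $\{1,\dots,4l-1\}$ with $|S\cap T|=t$. A \emph{rectangle} is a product $F=\mathcal S\times\mathcal T$ of two families of subsets. We use the lemma of \citet{Razborov} in the form proved by \citet[Lemma~4]{BFPS}: for every rectangle $F$ and every $x\in(0,1)$,
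\begin{equation}\label{razborov}
(1-x)U_0(F)-U_1(F)\le2^{-x^2l/(16\log2)+O(\log l)},
\end{equation}
with an absolute implied constant. The first lemma deduces that simultaneous observations can be removed without the stations noticing. The number of pairs plays no role in it.

\begin{Lem}\label{lem-disj}
For every $\eta\in(0,1)$ there is $K_\eta\ge1$ with the following property. Let $B\ge0$ and $l\ge K_\eta(B+1)$ be integers. Let $Z$ be a random element. Given $Z$, let $(a_\iota,b_\iota)_\iota$ be a finite family of independent pairs of bits, whose probabilities satisfy
\begin{equation}\label{sparse}
2l\,\rho^\iota_{11}\le\min\{\rho^\iota_{10},\rho^\iota_{01},\rho^\iota_{00}\}.
\end{equation}
Call this joint law $Q$. Define $Q^\circ$ by replacing, for each $\iota$, the vector $(\rho_{11},\rho_{10},\rho_{01},\rho_{00})$ with
\[
(0,\ \rho_{10}+\rho_{11},\ \rho_{01}+\rho_{11},\ \rho_{00}-\rho_{11}).
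\]
Suppose that two players, knowing $(Z,(a_\iota))$ and $(Z,(b_\iota))$ respectively, write at most $B$ bits on a board. If $\phi\in\{0,1\}$ is a function of $Z$ and the board, then $|Q(\phi=1)-Q^\circ(\phi=1)|\le\eta$.
\end{Lem}

\begin{proof}
Given $Z$, attach independent labels $L_\iota$ to the pairs. A label takes each of the values $1,\dots,4l-1$ with probability $\rho_{11}$. It takes three further values $\mathsf a,\mathsf b,\mathsf o$ with probabilities
\[
\rho_{10}-(l-1)\rho_{11},\qquad\rho_{01}-(l-1)\rho_{11},\qquad\rho_{00}-2l\rho_{11}.
\]
These are nonnegative by \eqref{sparse}, and the total is one. For two $l$-element sets $S,T$, put
\[
a_\iota=\one_{\{L_\iota\in S\cup\{\mathsf a\}\}},\qquad b_\iota=\one_{\{L_\iota\in T\cup\{\mathsf b\}\}} .
\]
The marginal laws of $a_\iota$ and $b_\iota$ are the prescribed ones, and $a_\iota=b_\iota=1$ has probability $|S\cap T|\rho_{11}$. Hence we obtain $Q$ whenever $|S\cap T|=1$, and $Q^\circ$ whenever $S\cap T=\emptyset$.

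Now fix $Z$ and the labels. The first player's input depends only on $S$, and the second player's only on $T$. The pairs $(S,T)$ that produce a given final board therefore form a rectangle. So each of $F=\{\phi=0\}$ and $F=\{\phi=1\}$ is a disjoint union of at most $2^B$ rectangles. By \eqref{razborov} with $x=\eta/2$,
\[
U_0(F)-U_1(F)\le\eta/2+2^{B-\eta^2l/(64\log2)+O(\log l)}\le\eta
\]
if $K_\eta$ is large enough. Averaging over $Z$ and the labels proves the result.
\end{proof}

The next lemma converts an estimator into a test. Although the outputs $\hat v^{(j)}$ are real numbers, only four more bits are needed. For $\vartheta\in[0,1]$, write
\[
\beta(\vartheta):=(1+e^{2\vartheta})^{-1/2}(1,e^\vartheta,0,\dots,0)^\top .
\]

\begin{Lem}\label{lem-test}
Let $0\le\vartheta_0<\vartheta_0+\Delta\le1$ and $\hat\beta\in\cE_n(B)$. With at most $B+4$ bits, the stations can write a bit $\phi$ such that, for $\omega\in\{0,1\}$, the inequality $\|\hat\beta-\beta(\vartheta_0+\omega\Delta)\|\le\Delta/100$ implies $\phi=\omega$. For $B=\infty$, this means that $\phi$ is a function of $\hat\beta$.
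\end{Lem}

\begin{proof}
The first two coordinates of $\beta(\vartheta)$ exceed $1/3$. The inequality therefore implies $\hat v^{(1)},\hat v^{(2)}>0$ and
\[
|\log\hat v^{(2)}-\log\hat v^{(1)}-\vartheta_0-\omega\Delta|\le\Delta/10 .
\]
Then the integers $k_1=\lfloor4\Delta^{-1}\log\hat v^{(1)}\rfloor$ and $k_2=\lfloor4\Delta^{-1}(\log\hat v^{(2)}-\vartheta_0)\rfloor$ satisfy $|k_2-k_1-4\omega|\le1$. Station~1 writes $k_1$ modulo $8$. Station~2 writes $\phi=1$ if $k_2-k_1$ is $3$, $4$ or $5$ modulo $8$, and $\phi=0$ otherwise. A station with a nonpositive output writes zeros. For $B=\infty$, take $\hat v=\hat\beta$.
\end{proof}

Random links will be built from the density $\varphi(x)=\cos^2(\pi x/2)\one_{\{|x|\le1\}}$.

\begin{Lem}\label{lem-shift}
If $\zeta\in\R^N$ has independent coordinates with density $\varphi$ and $h\in\R^N$, the total variation distance between the laws of $\zeta$ and $\zeta+h$ is at most $2\|h\|$.
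\end{Lem}

\begin{proof}
The function $\sqrt\varphi$ is absolutely continuous and $\|(\sqrt\varphi)'\|_{L^2}=\pi/2$. Hence $\|\sqrt\varphi-\sqrt\varphi(\cdot-x)\|_{L^2}\le2|x|$. The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds the total variation distance.
\end{proof}

Finally, we construct a mixing sequence in which prescribed rare events occur in long runs. Let $\mu$ be a law on a Euclidean space. Let $A_1,A_2,\dots$ be finitely or countably many disjoint sets, with $\mu_u:=\mu(A_u)>0$ and $\sum_u\mu_u\le1/2$. Give them weights $w(u)\in(0,1]$ with $\sum_uw(u)\le2$, and put
\[
\chi:=\theta-1,\qquad T_u:=\max\{1,w(u)\mu_u^{-\chi}\},\qquad\mu_u':=\frac{\mu_u}{1-\sum_{v<u}\mu_v}\le2\mu_u .
\]
For each $u$, run an independent chain $(V^u_i)_{i\ge1}$. It makes a fresh draw at time $1$, and with probability $1/T_u$ at each later time. Otherwise it keeps its value. A fresh draw comes from $\mu(\cdot\mid A_u)$ with probability $\mu'_u$, in which case it is called an \emph{episode}, and is a symbol $*$ otherwise. Let $W_i=V_i^u$ for the smallest $u$ with $V_i^u\ne*$. If there is no such $u$, let $W_i=V^0_i$, where $(V_i^0)$ is an independent i.i.d.\ sequence with law $\mu(\cdot\mid(\cup_uA_u)^c)$.

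\begin{Lem}\label{lem-chain}
The sequence $(W_i)$ is strictly stationary with marginal law $\mu$. It is i.i.d.\ if $\delta=0$, and $\sum_t\alpha(t)^\chi\le8/\chi$ if $\delta>0$. The expected number of episodes of chain $u$ up to time $n$ is at most $2\mu_u+2n\mu_u^\theta/w(u)$.
\end{Lem}

\begin{proof}
Each chain is stationary, and $\prod_{v<u}(1-\mu_v')=1-\sum_{v<u}\mu_v$ gives the marginal law. The expected number of episodes is $\mu_u'\{1+(n-1)/T_u\}$, which gives the last claim. If $\delta=0$, all the $T_u$ equal one.

Let $\delta>0$. The total variation distance between the law of $V^u_{1+t}$ given $V^u_1$ and the stationary law has expectation at most $2\mu_u'(1-1/T_u)^t$. These distances are subadditive over independent chains. By the Markov property, $\alpha(t)\le\sum_u4\mu_u(1-1/T_u)^t$. Since $\chi<1$,
\[
\sum_{t\ge1}\alpha(t)^\chi\le\sum_{u:\,T_u>1}4\mu_u^\chi\sum_{t\ge1}e^{-t\chi/T_u}\le\sum_{u:\,T_u>1}\frac{4\mu_u^\chi T_u}{\chi}\le\frac8\chi .\qedhere
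\]
\end{proof}

\subsection{A family of difficult distributions}\label{sub-hard}

Take $\p(Y\ge y)=y^{-1/\gamma}$ and $\lambda(y)=y^\tau$ for $y\ge1$, and $c_j=1$. The construction has finitely or countably many \emph{stages} $k=1,2,\dots$. Stage $k$ has a band $I_k=[y_k,z_k)$, divided into finitely many intervals called cells. We require $z_k\le y_{k+1}$ and $y_1\ge\max\{2,4^{1/|\tau|}\}$. Put $w_k=2^{-k}$ and $\Delta_k=w_ky_k^{-\nu}$.

\medskip
\paragraph{\bf Covariates.} The parameters are a bit $\omega_k$ for each stage and a number $\zeta_\Gamma\in[-1,1]$ for each cell $\Gamma$. Let $\xi=w_k\zeta_\Gamma$ on a cell $\Gamma$ of $I_k$, and $\xi=0$ outside the bands. Set
\begin{equation}\label{hardX}
\vartheta(y)=\sum_k\omega_k\Delta_k\one_{\{y\ge y_k\}},\qquad X=Y^\kappa e^{\xi(Y)}\big(1,e^{\vartheta(Y)},0,\dots,0\big)^\top .
\end{equation}
Here $\vartheta(\infty)\le1$. Model $\mathrm{(M_1)}$ holds with $\beta=\beta(\vartheta(\infty))$ and $g(y)=(1+e^{2\vartheta(\infty)})^{1/2}y^\kappa e^{\xi(y)}$. Since $|\xi|\le1$ and $\xi(y)\to0$, assumption $\mathrm{(A_2)}$ holds and $y^{-\kappa}g(y)$ converges. Moreover,
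\begin{equation}\label{hardnoise}
\|\varepsilon\|\le e^2\sum_k\Delta_kY^\kappa\one_{\{Y<y_k\}},\qquad\E\big(Y^{q\kappa}\one_{\{Y<y\}}\big)\le\frac{y^{q\nu}}{q\nu\gamma}.
\end{equation}
Minkowski's inequality gives $\E\|\varepsilon\|^q\le e^{2q}/(q\nu\gamma)$, which is $\mathrm{(A_3)}$.

\medskip
\paragraph{\bf Masks and dependence.} Given $Y$, draw $\Lambda$ as in $\mathrm{(A_4)}$ and add a flag $G\in\{0,1\}$. Outside the bands, $G=0$. In the bands, $G=1$ if $\Lambda^{(1)}+\Lambda^{(2)}\ge1$, and otherwise $G$ is Bernoulli with parameter $\lambda(Y)/(1-\lambda(Y))$. Then $\p(G=1\mid Y)\le3\lambda(Y)$. Given $G=1$, $Y$ and the other mask coordinates, the pair $(\Lambda^{(1)},\Lambda^{(2)})$ has probabilities
\begin{equation}\label{flag}
(\rho_{11},\rho_{10},\rho_{01},\rho_{00})\ \propto\ \big(\lambda(Y),\,1-\lambda(Y),\,1-\lambda(Y),\,1-\lambda(Y)\big).
\end{equation}
The flag is needed because the stations can see runs of repeated responses. Without it, a run would reveal that one of the first two stations is working, and \eqref{sparse} would fail.

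Let $\mu$ be the law of $W=(Y,\Lambda,G)$. We apply Lemma~\ref{lem-chain} to the following sets. Each stage has one of two types.
\begin{itemize}
\item A \emph{hidden} stage contributes the single set $\{Y\in I_k,\,G=1\}$, whose mass is at most $3y_k^{-d_1/\theta}$.
\item A \emph{rare} stage splits this set in two. The first part is $\{Y\in I_k,\,G=1,\,\Lambda^{(1)}=\Lambda^{(2)}=1\}$, whose mass is at most $y_k^{-d_2/\theta}$. The second part is the remainder.
\end{itemize}
The sets of stage $k$ have weight $w_k$. Each $(X_i,Y_i,\Lambda_i,\varepsilon_i)$ is a function of $W_i$, so the resulting law $\p_{\omega,\zeta}$ belongs to $\cP$ for all parameter values.

Let $\Pi$ be the prior under which all parameters are independent, the $\omega_k$ are fair bits and the $\zeta_\Gamma$ have density $\varphi$.

\begin{Prop}\label{prop-stage}
For $\eta\in(0,1/2)$ and $k\ge1$ there is a constant $C_0=C_0(\eta,k)\ge\max\{2,4^{1/|\tau|}\}$ with the following property. Let $n\ge1$, $B\in\{0,1,\dots,\infty\}$ and $y_k=C_0\,r_n(B)^{-1/\nu}$. The type, the endpoint $z_k$ and the cells of stage $k$ can be chosen so that, whatever the other stages are, every $\hat\beta\in\cE_n(B)$ satisfies
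\[
\int\p_{\omega,\zeta}\big(\|\hat\beta-\beta\|>\Delta_k/100\big)\,d\Pi\ge\tfrac12-\eta .
\]
\end{Prop}

\begin{proof}
Write $y=y_k$ and $\eta'=\eta/3$. By \eqref{rate},
\begin{equation}\label{level}
y\ge C_0,\qquad ny^{-2\nu-d_1}\le C_0^{-2\nu-d_1},
\end{equation}
and at least one of the following inequalities holds:
\begin{equation}\label{cases}
ny^{-d_2}\le C_0^{-d_2},\qquad\qquad y^{|\tau|}\ge C_0^{|\tau|}\max\{B,1\}.
\end{equation}
Make the stage rare if the first one holds, and hidden otherwise. Choose $z_k>y$ with $nz_k^{-1/\gamma}\le\eta'$. Stage $k$ has at most $2n$ episodes up to time $n$, and their responses are independent with continuous laws. We can therefore choose the cells so small that these responses lie in distinct cells with probability at least $1-\eta'$.

Condition on the parameters of the other stages. For $\omega\in\{0,1\}$, let $Q_\omega$ be the law of all the remaining randomness given $\omega_k=\omega$. Let $\phi$ be the test of Lemma~\ref{lem-test} with $\Delta=\Delta_k$ and $\vartheta_0=\sum_{k'\ne k}\omega_{k'}\Delta_{k'}$. It suffices to prove
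\begin{equation}\label{goal}
|Q_0(\phi=1)-Q_1(\phi=1)|\le6\eta',
\end{equation}
because then $\phi\ne\omega_k$ has probability at least $1/2-3\eta'$.

\smallskip
\emph{Step 1: removing the common events.} We define laws $Q_\omega^\circ$ under which no episode of stage $k$ up to time $n$ has $\Lambda^{(1)}=\Lambda^{(2)}=1$, and such that
\begin{equation}\label{remove}
|Q_\omega(\phi=1)-Q_\omega^\circ(\phi=1)|\le\eta',\qquad\omega\in\{0,1\}.
\end{equation}

For a rare stage, replace the chain of its first set by the constant $*$. By Lemma~\ref{lem-chain}, this changes the data with probability at most $2y^{-d_2/\theta}+2ny^{-d_2}/w_k$. By \eqref{level} and \eqref{cases}, this is at most $\eta'$ for large $C_0$.

For a hidden stage, let $(a_\iota,b_\iota)$ be the pair $(\Lambda^{(1)},\Lambda^{(2)})$ of its $\iota$th episode. Let $Z$ collect all the other randomness. It includes the times and responses of the episodes, the other mask coordinates, the other chains, the $\zeta_\Gamma$ and the shared element of Definition~\ref{def}. Given $Z$, the pairs are independent with laws \eqref{flag}. They satisfy \eqref{sparse} with $l=\lfloor y^{|\tau|}/4\rfloor$. For fixed $\omega$, the record $\cD_2$ is a function of $(Z,(b_\iota))$, and all the other records are functions of $(Z,(a_\iota))$. Thus two players can compute $\phi$ with $B+4$ bits. By \eqref{cases}, $l\ge K_{\eta'}(B+5)$ for large $C_0$. Lemma~\ref{lem-disj} defines $Q^\circ_\omega$ and gives \eqref{remove}.

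\smallskip
\emph{Step 2: absorbing the shift in the link.} Under $Q_\omega^\circ$, the chains are independent of the $\zeta_\Gamma$, and their law does not depend on $\omega$. Consider the event that $\max_{i\le n}Y_i<z_k$ and that the episodes of stage $k$ lie in distinct cells. Its probability is at least $1-3\eta'$, where the third $\eta'$ allows for the modification of a rare stage. Condition on the chains, on this event.

Rows with $Y_i<y$ involve neither $\omega_k$ nor the cell variables of stage $k$. In rows with $Y_i\in I_k$ and $G_i=0$, the first two coordinates are masked and the others are zero. Every remaining row repeats an episode of stage $k$, and each episode displays at most one of the first two coordinates. By \eqref{hardX}, an episode in cell $\Gamma$ reveals either nothing, or $\zeta_\Gamma$, or $\zeta_\Gamma+\omega y^{-\nu}$.

Let $N$ be the number of these episodes. As their cells are distinct, Lemma~\ref{lem-shift} bounds the conditional total variation distance between the two laws of the data by $2y^{-\nu}N^{1/2}$. Lemma~\ref{lem-chain} gives $\E N\le2+36\,ny^{-d_1}/w_k$. By Jensen's inequality and \eqref{level},
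\[
|Q_0^\circ(\phi=1)-Q_1^\circ(\phi=1)|\le3\eta'+2\big(2C_0^{-2\nu}+36\,C_0^{-2\nu-d_1}/w_k\big)^{1/2}\le4\eta'
\]
for large $C_0$. Together with \eqref{remove}, this proves \eqref{goal}.
\end{proof}

\subsection{Proof of main results}\label{sub-main}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{th-main}}}]
For part~(ii), apply Proposition~\ref{prop-stage} with a single stage. Then $\Delta_1=C_0^{-\nu}r_n(B)/2$, and a supremum is at least an average.

We turn to part~(i). For $y\ge1$ and $t\in\{1,2\}$, put $\pi_t=y^{t\tau-1/\gamma}$, so that $\pi_t^\theta=y^{-d_t}$. Let $O$ be the event that $y\le Y<2y$ and that $t$ prescribed coordinates are observed. By $\mathrm{(A_1)}$, $\mathrm{(A_3)}$, $\mathrm{(A_4)}$ and H\"older's inequality,
\begin{equation}\label{moments}
\p(O)\asymp\pi_t,\qquad\E(\|\varepsilon\|\one_O)\lesssim y^{t\tau-(1-1/q)/\gamma}=\pi_ty^{\kappa-\nu}.
\end{equation}
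Let $Z$ be a function of $(X,Y,\Lambda)$ with $|Z|\lesssim\one_O$. For $\delta>0$, Davydov's inequality \citep[Section~1.2.2, Theorem~3]{Doukhan} bounds the covariance at lag $h$ in absolute value by $8\alpha(h)^{\delta/(2+\delta)}\|Z\|_{L^{2+\delta}}^2$. Hence
\begin{equation}\label{variance}
\var\Big(\sum_{i=1}^nZ_i\Big)\lesssim n\pi_t^{2-\theta}=\frac{(n\pi_t)^2}{ny^{-d_t}} .
\end{equation}
For $\delta=0$ this follows from independence. Write $J(y)=\{i\le n:y\le Y_i<2y\}$.

\smallskip
\emph{Step 1: no communication.} Take $y=n^{1/(2\nu+d_1)}$ and put
\[
\hat u^{(j)}=\frac{\sum_{i\in J(y)}\Lambda_i^{(j)}X_i^{(j)}}{y^\kappa\sum_{i\in J(y)}\Lambda_i^{(j)}},\qquad
H=\frac{\E\{g(Y)\lambda(Y)\one_{\{y\le Y<2y\}}\}}{y^\kappa\,\E\{\lambda(Y)\one_{\{y\le Y<2y\}}\}}\in[M^{-1},2^\kappa M].
\]
Then
\[
\hat u^{(j)}-H\beta^{(j)}=\frac{\beta^{(j)}\sum_{i\in J(y)}\Lambda_i^{(j)}\{y^{-\kappa}g(Y_i)-H\}+y^{-\kappa}\sum_{i\in J(y)}\Lambda_i^{(j)}\varepsilon_i^{(j)}}{\sum_{i\in J(y)}\Lambda_i^{(j)}} .
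\]
The first sum is centered and $ny^{-d_1}=y^{2\nu}$. By \eqref{moments} and \eqref{variance}, the numerator is $O_\p(n\pi_1y^{-\nu})$, and the denominator is $\gtrsim n\pi_1$ with probability tending to one. Thus $\hat u=H\beta+O_\p(y^{-\nu})$, and $\hat u/\|\hat u\|$ attains $r_n(0)$.

It remains to treat the case $\bar y:=B^{1/|\tau|}\wedge n^{1/d_2}>n^{1/(2\nu+d_1)}$, in which $r_n(B)=\bar y^{-\nu}$. Each station first writes one bit, saying whether $|\hat u^{(j)}|\ge1/(2M\sqrt p)$. Let $j_0$ be the first station for which this holds. With probability tending to one, $j_0$ exists, $|\beta^{(j_0)}|\gtrsim1$, and $\hat u^{(j_0)}$ has the sign of $\beta^{(j_0)}$.

\smallskip
\emph{Step 2: thinning.} Now let $y=\bar y/K_2$. We shall take $K_1\ge1$ large, then $K_2$ large, then $n$ large. Using the shared randomness, retain each index of $J(y)$ independently with probability $K_1/(n\pi_2)$. This is at most one, since $n\pi_2\ge ny^{-d_2}\ge K_2^{d_2}$. Let $S_j$ be the set of retained indices with $\Lambda_i^{(j)}=1$. For $j\ne j'$, \eqref{moments} gives
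\begin{equation}\label{thin}
\E|S_j|\lesssim K_1y^{|\tau|},\qquad\E|S_j\cap S_{j'}|\asymp K_1,\qquad\E\sum_{i\in S_j\cap S_{j'}}\|\varepsilon_i\|\lesssim K_1y^{\kappa-\nu}.
\end{equation}
By \eqref{variance}, $\var|S_j\cap S_{j'}|\lesssim K_1+K_1^2K_2^{-d_2}$. So all the intersections are nonempty, except with probability $O(K_1^{-1}+K_2^{-d_2})$.

\smallskip
\emph{Step 3: finding the intersections.} Each pair $j\ne j'$ runs the protocol of \citet{HW}, starting from $S_j$ and $S_{j'}$. In one round, station $j$ scans a fresh shared sequence of uniform random subsets of $\{1,\dots,n\}$. It writes the rank of the first subset that contains its current set, and station $j'$ intersects its own current set with that subset. They then swap roles.

The current sets always contain $S_j\cap S_{j'}$, and any other element survives a round with probability $1/2$. For a current set of size $h$, the rank is geometric with mean $2^h$. Coding an integer $x$ by a prefix code of length at most $2\log_2x+1$ thus costs at most $2h+1$ bits on average. Use $\lceil2|\tau|\log_2y\rceil$ rounds. By \eqref{thin}, both sets then equal $S_j\cap S_{j'}$, except with probability $O(K_1y^{-|\tau|})$. The expected cost is $O(K_1y^{|\tau|}+K_1\log y)$.

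\smallskip
\emph{Step 4: taking ratios.} For $j\ne j_0$, let $i_j=\min(S_j\cap S_{j_0})$. Station $j_0$ writes the number $x_j$ obtained by truncating $y^{-\kappa}|X_{i_j}^{(j_0)}|$ at $2^\kappa M+1$ and rounding to within $y^{-\nu}$. This takes $O(\log y)$ bits. The outputs are
\[
\hat v^{(j)}=y^{-\kappa}X_{i_j}^{(j)}/x_j\quad(j\ne j_0),\qquad\hat v^{(j_0)}=\operatorname{sign}\hat u^{(j_0)} .
\]
By \eqref{thin} and Markov's inequality, $y^{-\kappa}\|\varepsilon_{i_j}\|\lesssim K_1\eta^{-1}y^{-\nu}$ for all $j$, outside a further event of probability $\eta/2$. The factor $y^{-\kappa}g(Y_{i_j})\in[M^{-1},2^\kappa M]$ cancels from the ratio, so that
\[
\hat v=\beta/|\beta^{(j_0)}|+O(K_1\eta^{-1}y^{-\nu}).
\]

The expected total cost is $O(K_1y^{|\tau|})$. If $B<\infty$, this is $O(K_1K_2^{-|\tau|}B)$, and we stop the protocol if it is about to exceed $B$ bits. That happens with probability $O(K_1K_2^{-|\tau|})$. Choosing $K_1$, $K_2$ and $n_0$ in this order makes the total failure probability at most $\eta$. Since $y^{-\nu}=K_2^\nu r_n(B)$, part~(i) follows.
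\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{th-fixed}}}]
We construct infinitely many stages in turn. Let $C_k=C_0(1/(k+2),k)$. Since $r_n(B_n)\le r_n(0)\to0$ and $\sigma_n\to0$, we can choose $n_k>n_{k-1}$ so large that
\[
y_k:=C_k\,r_{n_k}(B_{n_k})^{-1/\nu}\ge z_{k-1},\qquad\sigma_{n_k}\le w_kC_k^{-\nu}/100 .
\]
For $k=1$, the conditions involving stage $k-1$ are omitted. Complete stage $k$ by Proposition~\ref{prop-stage}, with $n=n_k$ and $B=B_{n_k}$. Then $\sigma_{n_k}r_{n_k}(B_{n_k})\le\Delta_k/100$. The reverse Fatou lemma gives
\[
\int\limsup_{k\to\infty}\ \p_{\omega,\zeta}\big(\|\hat\beta_{n_k}-\beta\|>\sigma_{n_k}r_{n_k}(B_{n_k})\big)\,d\Pi\ge\tfrac12 .
\]
The integrand is therefore at least $1/2$ for some $(\omega,\zeta)$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{th-smooth}}}]
Here $\theta=1$ and $d_1=1/\gamma+|\tau|$. In both parts we write $m=ny^{-d_1}$.

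\smallskip
(i) We use stratified random quadrature, in the spirit of \citet{Haber}. Its bias is common to all stations and disappears on normalization. Take $y=(n/\log n)^{R_s/\nu}$ and $D=\lfloor c_0m/\log n\rfloor$, where $c_0>0$ is small. Then $D\asymp y^{2\nu/(2s+1)}$. Split $[\log y,\log y+1)$ into $D$ equal cells. Split each cell into $2\lceil s\rceil$ equal intervals and keep every second one.

For each kept interval $I$, station $j$ selects the first row with $\log Y_i\in I$ and $\Lambda_i^{(j)}=1$. A given row qualifies with probability $\gtrsim y^{-d_1}/D$. So, for small $c_0$, all selections succeed with probability tending to one. For the analysis, we may therefore make them in an infinite sample. The rows selected by one station are then independent. By $\mathrm{(A_4)}$, the law of a selected $(Y,\varepsilon)$ is proportional to $\lambda(Y)\one_{\{\log Y\in I\}}\,d\p$, which does not depend on $j$.

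On each cell, station $j$ interpolates its selected points $(\log Y_i,Y_i^{-\kappa}X_i^{(j)})$ by a polynomial of degree at most $\lceil s\rceil-1$. Let $\hat v^{(j)}$ be the sum of the integrals of these polynomials over their cells. The nodes are $\gtrsim1/D$ apart, so the quadrature weights are $O(1/D)$. With $h(t)=e^{-\kappa t}g(e^t)$,
\[
\hat v^{(j)}=\beta^{(j)}\Big(\int_{\log y}^{\log y+1}h+\sum_\Gamma E_{\Gamma,j}\Big)+O\Big(D^{-1}y^{-\kappa}\sum_{i\text{ selected}}\|\varepsilon_i\|\Big),
\]
where $E_{\Gamma,j}$ is the quadrature error for $h$ on cell $\Gamma$. By Taylor's formula, $|E_{\Gamma,j}|\lesssim D^{-s-1}$. These errors are independent across cells, and their means do not depend on $j$. The first bracket is thus $H+O_\p(D^{-s-1/2})$, where $H\asymp1$ is common to all stations.

The row selected in $I$ satisfies $\E\|\varepsilon_i\|\lesssim Dy^{1/\gamma}\E(\|\varepsilon\|\one_{\{\log Y\in I\}})$. Summing over $I$ and using H\"older's inequality shows that the last term is $O_\p(y^{-\nu})$. Since $D^{-s-1/2}\asymp y^{-\nu}$, we obtain $\hat v=H\beta+O_\p(y^{-\nu})$, as required.

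\smallskip
(ii) Write $B=B_n$, $\eta'=\eta/4$ and $l=\lceil K_{\eta'}(B+5)\rceil$. Put
\[
y=C_0\{n(B+1)\}^{R_s/\nu},\qquad\Delta=y^{-\nu},\qquad D=K_3\,m(B+1),
\]
where first $K_3$ and then $C_0$ will be taken large. Since $m(B+1)=C_0^{-\nu/R_s}y^{2\nu/(2s+1)}$, we have $D\to\infty$ and
\begin{equation}\label{smoothinfo}
m\Delta^2D^{2s}\le K_3^{2s}\,C_0^{-(2s+1)\nu/R_s}.
\end{equation}

Let $\psi\ge0$ be a $C^\infty$ function that vanishes outside $(-1,1)$ and satisfies $\sum_{\iota\in\mathbb Z}\psi(\cdot-\iota)=1$. For $0\le\iota\le\lceil2\gamma D\log n\rceil$, put
\[
\psi_\iota(x)=\psi(D\log(x/y)-\iota),\qquad\Gamma_\iota=\{x:|D\log(x/y)-\iota|<1\}.
\]
The sum $\Psi=\sum_\iota\psi_\iota$ equals one on $[y,yn^{2\gamma}]$ and vanishes below $y/e$. Let $\xi=D^{-s}\sum_\iota\zeta_\iota\psi_\iota$, where the $\zeta_\iota$ are independent with density $\varphi$. For $\omega\in\{0,1\}$, let $\vartheta(x)=\omega\Delta\Psi(x\wedge y)$. Define $X$ by the second formula in \eqref{hardX}, with i.i.d.\ rows, Pareto responses and $c_j\lambda(x)=x^\tau$.

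At most two bumps overlap at any point, so $t\mapsto\xi(e^t)$ has bounded $C^s$ norm. It has compact support, and $|\xi|\le1$. The noise is bounded as in \eqref{hardnoise}. These laws therefore belong to $\cP_s$, with $\beta=\beta(\omega\Delta)$.

With probability at least $1-1/n$, no response exceeds $yn^{2\gamma}$. At a cost $1/n$ in total variation, we may thus replace $\vartheta$ by $\omega\Delta\Psi$. Let $Q_0$, $Q_{1/2}$ and $Q_1$ be the laws, averaged over $\zeta$, that correspond to $\vartheta=0$, $\vartheta=\Delta\sum_{\iota\text{ even}}\psi_\iota$ and $\vartheta=\Delta\Psi$. Let $\phi$ be the test of Lemma~\ref{lem-test} with $\vartheta_0=0$.

We first compare $Q_0$ and $Q_{1/2}$. The sets $\Gamma_\iota$ with $\iota$ even are disjoint. For such $\iota$, let $a_\iota$ and $b_\iota$ indicate that station~1 and station~2, respectively, observe at least one row with $Y_i\in\Gamma_\iota$. Given the responses, all these bits are independent, and $a_\iota$ and $b_\iota$ have a common parameter
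\[
t_\iota\le\Sigma_\iota:=\sum_{i=1}^n\lambda(Y_i)\one_{\{Y_i\in\Gamma_\iota\}} .
\]
We have $\E\Sigma_\iota\lesssim m/D=1/\{K_3(B+1)\}$, so $\E\Sigma_\iota\le1/(24l)$ for large $K_3$. The summands are at most $(y/e)^\tau$. Chernoff's inequality gives
\[
\p\{\Sigma_\iota>1/(4l)\}\le2^{-(y/e)^{|\tau|}/(4l)} .
\]
Here $l=n^{o(1)}$, $y\ge n^{R_s/\nu}$, and the number of indices $\iota$ is polynomial in $n$. Hence $\max_\iota t_\iota\le1/(4l)$ with probability tending to one. Condition on such responses. Then \eqref{sparse} holds.

Let $Z$ contain the responses, all the $\zeta_\iota$, the shared element, and all mask entries except those of stations~1 and~2 in the even sets $\Gamma_\iota$. For each of these two stations and each even $\Gamma_\iota$ that contains a response, include in $Z$ an independent mask pattern on the corresponding rows, drawn conditionally on being nonzero. The station uses this pattern if its bit is one, and the zero pattern otherwise. This reproduces the law of the data. By Lemma~\ref{lem-disj}, passing from $Q_0$ to $Q_0^\circ$, or from $Q_{1/2}$ to $Q_{1/2}^\circ$, changes the probability of $\phi=1$ by at most $\eta'$.

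Under the modified laws, condition on everything except the even $\zeta_\iota$. Never are $a_\iota$ and $b_\iota$ both one. Passing from $Q_0^\circ$ to $Q_{1/2}^\circ$ therefore has the same effect on the data as adding $\Delta D^s$ to those $\zeta_\iota$ for which $b_\iota=1$. The law of $(b_\iota)$ is unchanged by the modification, and $\E\sum_\iota b_\iota\lesssim m$. By Lemma~\ref{lem-shift} and \eqref{smoothinfo}, the average total variation distance is $O(\Delta D^sm^{1/2})\le\eta'$ for large $C_0$. Thus
\[
|Q_0(\phi=1)-Q_{1/2}(\phi=1)|\le3\eta'+o(1).
\]
The same argument with odd indices compares $Q_{1/2}$ and $Q_1$. For large $n$, the test $\phi$ therefore errs with probability at least $1/2-4\eta'$ when $\omega$ is a fair bit. Lemma~\ref{lem-test} gives the result with $c=C_0^{-\nu}/100$.
\end{proof}

\end{document}
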